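\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of Rate-Optimal Regret\\ in Adaptive Linear Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online control of a linear system whose parameters are unknown and whose convex costs are chosen by an adversary. Cassel, Cohen and Koren showed that $\sqrt{T}$ regret is efficiently attainable in this setting. We give a simpler algorithm with a short, self-contained analysis. The assumptions are the same, and the regret bound is, up to an absolute constant, no larger in any parameter. The algorithm follows a single perturbed leader on non-convex optimistic losses, and its confidence bounds come from a deterministic regression argument.
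\end{abstract}

\section{Introduction}

In adaptive linear control, a learner steers the system
\[
x_{t+1}=A_\star x_t+B_\star u_t+w_t
\]
without knowing $A_\star$ or $B_\star$. It sees the state $x_t\in\RR^{d_x}$ and picks the control $u_t\in\RR^{d_u}$, while the i.i.d.\ noise $w_t$ stays hidden. It then pays $c_t(x_t,u_t)$, where the convex function $c_t$ is revealed only after $u_t$ is chosen. Its regret is its total cost over $T$ rounds minus that of a benchmark policy.

Regret of order $\sqrt T$ was first obtained in special cases: a fixed quadratic cost \cite{AS11,CKM19,MTR19}, a fixed convex cost \cite{PH20}, stochastic convex costs \cite{CCKa}, and adversarial costs with known dynamics \cite{C18,A19}. With adversarial costs and unknown dynamics, exploring first and exploiting afterwards gives $T^{2/3}$, or $\sqrt T$ under strong convexity \cite{SSH20}. The general case was settled by Cassel, Cohen and Koren \cite{CCK}, whose efficient algorithm has $\sqrt{T}$ regret with high probability.

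In this paper we give a simpler proof of their result. We change the algorithm to do so, and make no new claim about their pseudocode. We cover both forms of their theorem: Gaussian noise, and bounded noise with a known and possibly degenerate distribution. Beyond textbook inequalities, everything the regret bound needs is proved here.

\paragraph{Techniques.}
We keep the optimistic losses of \cite{CCK}, which subtract an exploration bonus from a cost evaluated on simulated noise. Three changes shorten the argument.

First, we do not reduce to online convex optimization. The optimistic losses are non-convex, so \cite{CCK} split them into convex pieces, run gradient descent on each piece, and aggregate the results with a low-switching experts algorithm. We add one Gaussian linear term to the cumulative loss and minimize. A single lemma, which assumes only Lipschitz losses, bounds both the regret and the movement of the minimizer. Convexity serves only to compute it.

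Second, we put the most recent noise estimate among the regressors of the unrolled model. The residuals of this regression then have polylogarithmic total energy, and the confidence bound is one application of Cauchy--Schwarz. No self-normalized concentration bound is used anywhere.

Third, we analyze one epoch at a time. Given the start of an epoch, the policies it will use are independent of the real noise, which affects only when the epoch stops. Two uses of one elementary martingale inequality then suffice. The idle rounds of \cite{CCK}, their filtration containing future policies, and their harmonic-sum estimates for the bonus are not needed.

\paragraph{Related work.}
The closest work is \cite{CCK}, which contains the only proof of the theorem that we know of. From it and from \cite{CCKa} we take the use of two regressions, the form of the bonus, and the simulated noise. The $\ell_\infty$ relaxation in the bonus originates in \cite{DHK08}, the policy class in \cite{A19}, and the counting of epochs by determinants in \cite{AS11}. That the noise can be recovered without exploration was observed in \cite{PH20}. We prove it with the classical least-squares potential of Lai and Wei \cite{LW82}.

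Follow the Perturbed Leader \cite{KV05} was extended to non-convex Lipschitz losses in \cite{AGH19,SN20}, and applied in that form to control with known dynamics in \cite{HHAL26}. Our stability proof compares one more loss with a slightly larger perturbation variance. This idea appears in Hazan's monograph \cite[Lemma~14.3]{Hazan}, and we claim no novelty for it. Restarting when a movement budget runs out, in order to pass from expectation to high probability, is due to Altschuler and Talwar \cite{AT18}.

\section{Preliminaries}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Matrices carry the operator norm, except for policy parameters $M$, which we treat as Euclidean vectors. The largest absolute entry of a matrix is $\norm{\cdot}_\infty$.

\subsection{Problem setup}

Let $z_t=(x_t,u_t)\in\RR^n$, where $n=d_x+d_u$. The system starts at $x_1=0$, and all signals vanish at times $t\le0$. If a policy $\pi$ produces $z_t^\pi$ under the same noise, then
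\[
\mathrm{regret}_T(\pi)=\sum_{t=1}^T\bigl(c_t(z_t)-c_t(z_t^\pi)\bigr).
\]
The assumptions are those of \cite{CCK}.
\begin{itemize}
\item \textbf{Costs.} The functions $c_t$ are convex, $1$-Lipschitz, and fixed in advance.
\item \textbf{Noise.} The $w_t$ are i.i.d.\ from a zero-mean distribution $\cW$ with $\norm{w_t}\le W$. The learner knows its covariance and can sample from it. Gaussian noise will be reduced to this case.
\item \textbf{System.} $\norm{B_\star}\le R_B$ and $\norm{A_\star^j}\le\kappa(1-\gamma)^j$ for all $j\ge0$, where $R_B,\kappa\ge1$ and $\gamma\in(0,1]$ are known. The second bound follows from $(\kappa,\gamma)$-strong stability \cite{C18}.
\end{itemize}
Dividing $x,u,w$ by $W$ and replacing $c_t$ by $c_t(W\,\cdot)/W$ preserves the problem and divides the regret by $W$. We therefore describe and analyze the algorithm with $W=1$.

\subsection{Disturbance Action Policies}

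Fix $R\ge1$, and put $H=\lceil\gamma^{-1}\log T\rceil$ and $d=Hd_xd_u$. Let $\cM$ be the unit ball of $\RR^d$, with elements written as $M=(M^{[1]},\dots,M^{[H]})$, $M^{[h]}\in\RR^{d_u\times d_x}$. The class $\Pi_{\mathrm{DAP}}$ consists of the policies $\pi_M$, $M\in\cM$, that play
\[
u_t^M=R\sum_{h=1}^H M^{[h]}w_{t-h}.
\]
This is the benchmark of \cite{CCK} with Frobenius radius $R_{\cM}=R$. Our learner uses the same formula, with a changing $M_t\in\cM$ and with estimates $\hat w_s$ of norm at most $1$. In both cases $\norm{u_t}\le R\sqrt H$ and $\norm{x_t}\le\kappa\gamma^{-1}(R_BR\sqrt H+1)$, so
\[
\norm{z_t},\ \norm{z_t^\pi}\le R_z:=3\kappa\gamma^{-1}R_BR\sqrt H .
\]

\paragraph{Bounded memory representation.}
Let $\bw_t=(w_{t-1},\dots,w_{t-2H})$ and $p=(H+1)d_u+Hd_x$. Define the observable feature $\rho_t\in\RR^p$ and the $p\times2Hd_x$ matrix $P(M)$, which is affine in $M$, by
\begin{align*}
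\rho_t&=\tfrac{1}{2HR}\,(u_t,\dots,u_{t-H},\hat w_{t-1},\dots,\hat w_{t-H}),\\
P(M)\bw_t&=\tfrac{1}{2HR}\,(u^M_t,\dots,u^M_{t-H},w_{t-1},\dots,w_{t-H}).
\end{align*}
Applying $\norm{\sum_hM^{[h]}v_h}\le\sqrt H\,\norm M\max_h\norm{v_h}$ to each block gives, for $M,M'\in\cM$,
\begin{gather}
\norm{\rho_t}\le1,\qquad \norm{P(M)\bw_t}\le1,\qquad \norm{(P(M)-P(M'))\bw_t}\le\norm{M-M'},\label{eq:P}\\
\norm{\rho_t-P(M_t)\bw_t}\le\mu_t+\omega_t,\label{eq:drift}
\end{gather}
where $\mu_t=\max_{1\le j\le H}\norm{M_{t-j}-M_t}$ and $\omega_t=\max_{1\le j\le2H}\norm{\hat w_{t-j}-w_{t-j}}$. For \eqref{eq:drift}, first replace each $M_{t-j}$ by $M_t$, and then replace $\hat w$ by $w$.

Unrolling the dynamics gives $x_t=A_\star^Hx_{t-H}+\sum_{h=1}^HA_\star^{h-1}(B_\star u_{t-h}+w_{t-h})$, and $\norm{A_\star^H}\le\kappa/T$. Collecting the coefficients, we obtain a fixed matrix $\Psi_\star$ with $\norm{\Psi_\star}\le2HR\,(1+\kappa\gamma^{-1}(R_B+1))\le2\sqrt HR_z$ such that
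\begin{align}
\norm{z_t-\Psi_\star\rho_t}&\le\frac{\kappa R_z}{T}+\kappa\sum_{h=1}^H(1-\gamma)^{h-1}\norm{\hat w_{t-h}-w_{t-h}},\label{eq:unroll}\\
\norm{z_t^{\pi_M}-\Psi_\star P(M)\bw_t}&\le\frac{\kappa R_z}{T}.\label{eq:unrollpi}
\end{align}

\section{Algorithm and Main Result}

Our procedure is Algorithm~\ref{alg:main}. In it, $\Sigma$ is the covariance of a window $\bw\sim\cW^{2H}$, and $m=2Hd_xp$ is the number of entries of $P(M)$. Given $\delta\in(0,1)$, the parameters are
\begin{gather*}
\ell=\log(8T^2/\delta),\qquad k=\lceil T/p\rceil,\qquad D=(d_x\kappa^2+d_uR_B^2)^{1/2},\\
C_w=3R_zD\sqrt\ell,\qquad \beta=2\kappa\gamma^{-1}C_w,\qquad \alpha=\beta\sqrt m .
\end{gather*}
For $T\ge 8$ we have $\ell\ge6$, $H\le\ell/\gamma$, $D^2\ge n$ and $\alpha\ge2\beta$.

\begin{algorithm}[ht]
\caption{Optimistic perturbed leader for adaptive linear control}\label{alg:main}
\begin{algorithmic}[1]
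\State \textbf{set} $\Theta_1=0$, $\Lambda_0=4R_z^2I$ and $\tau=1$.
\For{$t=1,\dots,T$}
  \If{$t=\tau$} \Comment{an epoch starts}
    \State \textbf{set} $V=I+\sum_{s<\tau}\rho_s\rho_s\tran$, \ $U=V^{-1/2}$, \ $\Psi=\bigl(\sum_{s<\tau}z_s\rho_s\tran\bigr)V^{-1}$.
    \State \textbf{draw} $Z\sim\mathcal N(0,4\alpha^2kI_d)$.
  \EndIf
  \State \textbf{find} $M_t\in\cM$ minimizing $\sum_{s=\tau}^{t-1}f_s(M)-\ip{Z,M}$ to within $2\alpha/\sqrt k$. \label{ln:leader}
  \State \textbf{play} $u_t=R\sum_{h=1}^HM_t^{[h]}\hat w_{t-h}$ and \textbf{observe} $x_{t+1}$ and $c_t$.
  \State \textbf{let} $\hat w_t$ be the projection of $x_{t+1}-\Theta_tz_t$ onto the unit ball.
  \State \textbf{update} $\Lambda_t=\Lambda_{t-1}+z_tz_t\tran$ and $\Theta_{t+1}=\Theta_t+(x_{t+1}-\Theta_tz_t)z_t\tran\Lambda_t^{-1}$.
  \State \textbf{draw} a fresh window $\tw_t\sim\cW^{2H}$ and \textbf{define}
  \[
  f_t(M)=c_t(\Psi P(M)\tw_t)-\alpha\, b(M),\qquad b(M)=\norm{UP(M)\Sigma^{1/2}}_\infty .
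  \]
  \State \textbf{end the epoch}, setting $\tau=t+1$, if any of the following holds:
  \[
  \text{(a) }\sum_{s=\tau}^t\norm{U\rho_s}^2\ge1,\qquad
  \text{(b) }t-\tau+1=k,\qquad
  \text{(c) }\sum_{s=\tau}^{t-1}\norm{M_{s+1}-M_s}>160\sqrt{dk}.
  \]
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $T\ge8$. For any $\pi\in\Pi_{\mathrm{DAP}}$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} has
\[
\mathrm{regret}_T(\pi)\lesssim WR^2R_B^2\kappa^3\gamma^{-6}\,(d_x\kappa^2+d_uR_B^2)\,d_x(d_x+d_u)\,\ell^{11/2}\sqrt T .
\]
If instead $w_t\sim\mathcal N(0,\sigma^2I)$, the same holds with $W=\sigma\sqrt{2d_x+4\ell}$ when the algorithm takes $\cW$ to be the law of $w_t\mathbf 1\{\norm{w_t}\le W\}$.
\end{theorem}

For comparison, the explicit bound in \cite[Appendix~C]{CCK} is of order
\[
WR^2R_B^2\kappa^3\gamma^{-8}\,(d_x^2\kappa^2+d_uR_B^2)\sqrt{d_x(d_x+d_u)^3\log p}\;\ell^6\sqrt T .
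\]

\paragraph{Computing the leader.}
Throughout an epoch, $b$ is the maximum of the same $2m$ affine functions $b_j$, namely the entries of $\pm UP(M)\Sigma^{1/2}$. The objective in Line~\ref{ln:leader} is thus the minimum over $j$ of the convex functions
\[
\sum_{s=\tau}^{t-1}c_s(\Psi P(M)\tw_s)-(t-\tau)\,\alpha\, b_j(M)-\ip{Z,M}.
\]
We minimize each of them over the ball by the deterministic projected subgradient method and keep the best answer. Their Lipschitz constants are at most $k(\norm\Psi+\alpha)+\norm Z$, and $\norm\Psi\le R_zT$, so the expected running time is polynomial. Appendix~\ref{sec:ext} gives a variant that, like the algorithm of \cite{CCK}, needs only $\mathrm{poly}(d_x,d_u,H)$ time per round.

\section{Analysis}

We first bound the estimation errors and prove two general lemmas. We then bound the regret of one epoch, and finish by counting the epochs.

\subsection{Estimating the noise and the model}

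\begin{lemma}[noise recovery]\label{lem:noise}
The event $\cE=\{\sum_{t\le T}\norm{\hat w_t-w_t}^2\le C_w^2\}$ has probability at least $1-e^{-\ell}$.
\end{lemma}

\begin{proof}
Let $\Delta_t=(A_\star\ B_\star)-\Theta_t$ and $a_t=\Delta_tz_t$. Then $\hat w_t$ is the projection of $a_t+w_t$ onto a ball containing $w_t$, so $\norm{\hat w_t-w_t}\le\norm{a_t}$. Put $Q_t=\mathrm{Tr}(\Delta_t\Lambda_{t-1}\Delta_t\tran)$ and $q_t=z_t\tran\Lambda_t^{-1}z_t\le\frac14$. Since $\Delta_{t+1}=\Delta_t-(a_t+w_t)z_t\tran\Lambda_t^{-1}$,
\[
Q_{t+1}-Q_t=-\norm{a_t}^2-2\ip{a_t,w_t}+q_t\norm{a_t+w_t}^2\le-\tfrac12\norm{a_t}^2-2\ip{a_t,w_t}+2q_t .
\]
We sum over $t$, using $Q_{T+1}\ge0$ and $Q_1\le4R_z^2D^2$. From $q_t=1-\frac{\det\Lambda_{t-1}}{\det\Lambda_t}\le\log\frac{\det\Lambda_t}{\det\Lambda_{t-1}}$ we get $\sum_tq_t\le n\log(1+T)\le n\ell$. As $a_t$ is determined before $w_t$ is drawn, Hoeffding's lemma gives $\EE\exp\sum_t(-\frac14\ip{a_t,w_t}-\frac1{32}\norm{a_t}^2)\le1$. By Markov's inequality, with probability at least $1-e^{-\ell}$ we have $-2\sum_t\ip{a_t,w_t}\le\frac14\sum_t\norm{a_t}^2+8\ell$, and then
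\[
\sum_t\norm{a_t}^2\le16R_z^2D^2+8n\ell+32\ell\le C_w^2.\qedhere
\]
\end{proof}

Call an epoch \emph{sound} if $\norm{(\Psi-\Psi_\star)\rho}\le\beta\norm{U\rho}$ for all $\rho\in\RR^p$. Whether an epoch is sound is determined when it starts.

\begin{lemma}[model estimation]\label{lem:model}
We have $\norm{\Psi_\star}\le\beta$. On $\cE$, the residuals $e_t=z_t-\Psi_\star\rho_t$ satisfy $\norm{\Psi_\star}^2+\sum_{t\le T}\norm{e_t}^2\le\beta^2$, and every epoch is sound.
\end{lemma}

\begin{proof}
First, $\norm{\Psi_\star}\le2R_z\sqrt{\ell/\gamma}\le\beta/3$. On $\cE$, inequality \eqref{eq:unroll} and the triangle inequality in $\RR^T$ give $(\sum_t\norm{e_t}^2)^{1/2}\le\kappa R_z+\kappa\gamma^{-1}C_w\le2\beta/3$. This proves the bound on the residuals. Next, $(\Psi-\Psi_\star)V=\sum_{s<\tau}e_s\rho_s\tran-\Psi_\star$. With $y=V^{-1}\rho$, Cauchy--Schwarz yields
\[
\norm{(\Psi-\Psi_\star)\rho}\le\norm{\Psi_\star}\norm y+\sum_{s<\tau}\norm{e_s}\,|\ip{\rho_s,y}|\le\beta\sqrt{y\tran Vy}=\beta\norm{U\rho}.\qedhere
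\]
\end{proof}

\subsection{Two general lemmas}

\begin{lemma}[perturbed leader]\label{lem:ftpl}
Let $f_1,\dots,f_k$ be fixed $G$-Lipschitz functions on a compact subset $\mathcal S$ of the unit ball of $\RR^d$, and let $Z\sim\mathcal N(0,G^2kI)$. For $t\le k+1$, let $M_t=M_t(Z)$ minimize $F_t(M)=\sum_{s<t}f_s(M)-\ip{Z,M}$ over $\mathcal S$ to within $\varepsilon=G/\sqrt k$. Put $S_t=\sum_{s\le t}\norm{M_{s+1}-M_s}$. Then $\EE S_k\le20\sqrt{dk}$, and for all $t\le k$ and $M\in\mathcal S$,
\[
\sum_{s\le t}\bigl(f_s(M_s)-f_s(M)\bigr)\le2\norm Z+GS_t+2G\sqrt k .
\]
\end{lemma}

\begin{proof}
Write $\zeta_s=\norm{M_{s+1}-M_s}$. We have
\[
F_{s+1}(M_{s+1})=F_s(M_{s+1})+f_s(M_{s+1})\ge F_s(M_s)-\varepsilon+f_s(M_s)-G\zeta_s .
\]
Summing over $s\le t$ and using $F_{t+1}(M_{t+1})\le F_{t+1}(M)+\varepsilon$ bounds the regret by $\ip{Z,M_1-M}+GS_t+(t+1)\varepsilon$, as required.

For the movement, fix $t$ and let $\phi(y)=\max_{M\in\mathcal S}\{\ip{y,M}-\sum_{s<t}f_s(M)\}$, a $1$-Lipschitz function. From $F_{t+1}(M_{t+1})\le F_{t+1}(M_t)+\varepsilon$ we get $F_t(M_{t+1})\le F_t(M_t)+\varepsilon+G\zeta_t$. So both $M_t$ and $M_{t+1}$ minimize $F_t$ to within $2\varepsilon+G\zeta_t$, and for every $v$,
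\[
\phi(Z+v)\ge\phi(Z)-2\varepsilon-G\zeta_t+\max\{\ip{v,M_t},\ip{v,M_{t+1}}\}.
\]
Take $v\sim\mathcal N(0,36G^2I)$ independent of $Z$. The positive part of a standard normal has mean above $1/3$, so given $Z$ the maximum has mean $\EE_v\ip{v,M_{t+1}-M_t}_+\ge2G\zeta_t$. Also, $Z+v$ has the law of $\sqrt{1+36/k}\,Z$. Therefore
\[
G\,\EE\zeta_t\le2\varepsilon+\EE\bigl[\phi\bigl(\sqrt{1+36/k}\,Z\bigr)-\phi(Z)\bigr]\le2\varepsilon+\tfrac{18}{k}\,\EE\norm Z\le20G\sqrt{d/k}.\qedhere
\]
\end{proof}

The second lemma is a standard Freedman-type bound, applied along residue classes.

\begin{lemma}[lagged concentration]\label{lem:conc}
Let $(\cF_t)$ be a filtration, and let $\xi_t\in[-1,1]$ be $\cF_{t+L}$-measurable. With probability at least $1-Le^{-\ell}$, simultaneously for all $s$,
\[
\sum_{t\le s}\xi_t\le\sum_{t\le s}\EE[\xi_t+\xi_t^2\mid\cF_t]+L\ell .
\]
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ on $[-1,1]$, the factor $\exp(\xi_t-\EE[\xi_t+\xi_t^2\mid\cF_t])$ has mean at most $1$ given $\cF_t$. Along a residue class modulo $L$, the running products of these factors form a nonnegative supermartingale. By Ville's maximal inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. Take logarithms and add up the $L$ classes.
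\end{proof}

We also use a Gaussian tail bound. If $g\sim\mathcal N(0,I_j)$ then $\EE e^{\norm g^2/4}=2^{j/2}$, so by Markov's inequality
\begin{equation}\label{eq:gauss}
\Pr\bigl(\norm g^2>2j+4\ell\bigr)\le e^{-\ell}.
\end{equation}

\subsection{Regret of a single epoch}

Fix the comparator $\pi=\pi_{M_\star}$, and let $r_t=c_t(\Psi_\star\rho_t)-c_t(\Psi_\star P(M_\star)\bw_t)$ be the regret of round $t$ in the bounded memory representation.

\begin{lemma}[one epoch]\label{lem:epoch}
Condition on the history up to the start $\tau$ of a sound epoch, before $Z$ is drawn. Let $\cI$ be the set of rounds of this epoch.
\begin{enumerate}
\item[(i)] Rule (c) ends the epoch with probability at most $1/8$.
\item[(ii)] With probability at least $1-(4H+1)e^{-\ell}$, either $\cE$ fails or
\[
\sum_{t\in\cI}r_t\lesssim\alpha\sqrt k\,\Gamma,\qquad\text{where }\ \Gamma=H\sqrt d+H\ell+\sqrt H\,C_w .
\]
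\end{enumerate}
\end{lemma}

\begin{proof}
In this proof we continue the sequences $f_t$ and $M_t$ up to time $\tau+k$ as if the epoch never ended, taking $c_t=0$ for $t>T$. They agree with those of the algorithm on $\cI$. They depend only on $Z$ and the simulated windows, and not on the real noise $w_\tau,w_{\tau+1},\dots$

Let $h_t(M)=c_t(\Psi_\star P(M)\bw_t)-f_t(M)$ and $X_t=h_t(M_t)-h_t(M_\star)$. As $\norm{\Psi_\star}\le\beta$,
\begin{equation}\label{eq:decomp}
r_t\le\bigl(f_t(M_t)-f_t(M_\star)\bigr)+X_t+\beta\norm{\rho_t-P(M_t)\bw_t}.
\end{equation}
For any matrix $N$ we have $\norm{N\Sigma^{1/2}}_F^2=\EE\norm{N\bw}^2$, where $\bw\sim\cW^{2H}$. With $\norm U\le1$ and \eqref{eq:P}, this shows that $b$ is $1$-Lipschitz. It also shows that
\begin{equation}\label{eq:nu}
b(M)\le\nu(M):=\bigl(\EE\norm{UP(M)\bw}^2\bigr)^{1/2}\le\sqrt m\,b(M).
\end{equation}
Soundness gives $\norm\Psi\le2\beta\le\alpha$. Hence $f_t$ is $2\alpha$-Lipschitz, $h_t$ is $3\alpha$-Lipschitz, and $|X_t|\le6\alpha$.

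\medskip\noindent\emph{The leader.}
The $f_t$ do not depend on $Z$, so Lemma~\ref{lem:ftpl} applies with $G=2\alpha$, conditionally on the simulated windows. Markov's inequality gives (i). Every step has length at most $2$, so by rule (c) we always have $\sum_{t\in\cI}\norm{M_{t+1}-M_t}\le160\sqrt{dk}+4$. Let $\cJ=\{t\in\cI:t\ge\tau+2H\}$. Bounding $\norm Z$ by \eqref{eq:gauss}, we get with probability at least $1-e^{-\ell}$ that
\begin{equation}\label{eq:leader}
\sum_{t\in\cI}\bigl(f_t(M_t)-f_t(M_\star)\bigr)\lesssim\alpha\sqrt{k(d+\ell)},\qquad \sum_{t\in\cJ}\mu_t\lesssim H\sqrt{dk}.
\end{equation}

\medskip\noindent\emph{Optimism.}
For $t\ge\tau+2H$, let $\cF_t$ be generated by $Z$, the $\tw_s$ with $s<t$, and the $w_s$ with $s<t-2H$. Write $\EE_t=\EE[\,\cdot\mid\cF_t]$. Then $M_t$ and $\mu_t$ are $\cF_t$-measurable. The windows $\bw_t$ and $\tw_t$ are $\cF_{t+2H}$-measurable, and each has law $\cW^{2H}$ given $\cF_t$. So for $\cF_t$-measurable $M$, soundness and \eqref{eq:nu} give
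\[
\bigl|\EE_th_t(M)-\alpha b(M)\bigr|\le\EE_t\norm{(\Psi_\star-\Psi)P(M)\bw_t}\le\beta\nu(M)\le\alpha b(M).
\]
Thus $\EE_th_t(M_\star)\ge0$ and $\EE_tX_t\le2\alpha\nu(M_t)$. Apply Lemma~\ref{lem:conc} with $L=2H$ to $\xi_t=X_t/(6\alpha\sqrt k)$, for $\tau+2H\le t<\tau+k$. The lemma covers all prefixes, and so covers the random prefix $\cJ$. With probability at least $1-2He^{-\ell}$,
\begin{equation}\label{eq:X}
\sum_{t\in\cJ}X_t\le2\alpha\sum_{t\in\cJ}\nu(M_t)+6\alpha\sqrt k\,(1+2H\ell).
\end{equation}

\medskip\noindent\emph{The bonus.}
Let $Y_t=(\norm{UP(M_t)\bw_t}-\mu_t)_+\in[0,1]$. Minkowski's inequality gives $\nu(M_t)\le\mu_t+(\EE_tY_t^2)^{1/2}$. Apply Lemma~\ref{lem:conc} to $\xi_t=-Y_t^2/2$, for which $\xi_t+\xi_t^2\le-Y_t^2/4$. With probability at least $1-2He^{-\ell}$,
\[
\sum_{t\in\cJ}\EE_tY_t^2\le2\sum_{t\in\cJ}Y_t^2+8H\ell .
\]
By \eqref{eq:drift}, $Y_t\le\norm{U\rho_t}+\omega_t$ on $\cJ$. Rule (a) guarantees $\sum_{t\in\cI}\norm{U\rho_t}^2\le2$, and on $\cE$ we have $\sum_{t\le T}\omega_t^2\le2HC_w^2$. Since $|\cJ|\le k$, Cauchy--Schwarz gives
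\begin{equation}\label{eq:bonus}
\sum_{t\in\cJ}\bigl(\nu(M_t)+\omega_t\bigr)\lesssim\sum_{t\in\cJ}\mu_t+\sqrt{kH(C_w^2+\ell)}.
\end{equation}

Finally, sum \eqref{eq:decomp} over $\cI$. In the first $2H$ rounds, its last two terms contribute at most $7\alpha$ per round. On $\cJ$, its last term is at most $\alpha(\mu_t+\omega_t)$ by \eqref{eq:drift}. Now (ii) follows from \eqref{eq:leader}, \eqref{eq:X} and \eqref{eq:bonus}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $T<p$, the trivial bound $2R_zT\le2R_z\sqrt{pT}$ suffices. So assume $T\ge p$. Then $k\le2T/p$ and $4H+1\le2T$.

\paragraph{Number of epochs.}
An epoch ended by rule (a) multiplies $\det V$ by
\[
\det\Bigl(I+\sum_{t\in\cI}U\rho_t\rho_t\tran U\Bigr)\ge1+\sum_{t\in\cI}\norm{U\rho_t}^2\ge2 .
\]
Since $\det V$ never decreases and lies in $[1,(1+T)^p]$, there are at most $p\log_2(1+T)\le p\ell$ such epochs. At most $T/k\le p$ epochs end by rule (b). Put $N_0=\lceil2p\ell\rceil$. If $\cE$ holds and there are more than $2N_0$ epochs, then some $N_0$ of the first $2N_0$ are sound and end by rule (c). Applying Lemma~\ref{lem:epoch}(i) to these epochs in turn bounds the probability of this by $\binom{2N_0}{N_0}8^{-N_0}\le2^{-N_0}\le e^{-\ell}$.

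\paragraph{Total regret.}
Take a union bound over this event, Lemma~\ref{lem:noise}, and Lemma~\ref{lem:epoch}(ii) for each of the at most $T$ epochs. The failure probability is at most $(2+2T^2)e^{-\ell}\le\delta/2$. Otherwise $\cE$ holds, there are at most $2N_0$ epochs, all are sound by Lemma~\ref{lem:model}, and all obey the bound of Lemma~\ref{lem:epoch}(ii). By \eqref{eq:unrollpi} and Lemma~\ref{lem:model},
\[
\mathrm{regret}_T(\pi)\le\sum_{t=1}^T\Bigl(r_t+\norm{e_t}+\frac{\kappa R_z}{T}\Bigr)\lesssim p\ell\,\alpha\sqrt k\,\Gamma+\beta\sqrt T\lesssim\beta p\ell\,\Gamma\sqrt{Hd_xT}.
\]
Recall that $C_w=9\kappa\gamma^{-1}R_BRD\sqrt{H\ell}$. This is at least $H\sqrt{d_u}$ and at least $\sqrt{H\ell}$, so $\Gamma\le3C_w\sqrt{Hd_x\ell}$. With $p\le2Hn$ we obtain
\[
\mathrm{regret}_T(\pi)\lesssim\kappa\gamma^{-1}C_w^2\,nd_xH^2\ell^{3/2}\sqrt T\lesssim R^2R_B^2\kappa^3\gamma^{-3}D^2\,nd_xH^3\ell^{5/2}\sqrt T,
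\]
and $H\le\ell/\gamma$ gives the stated bound.

\paragraph{Gaussian noise.}
The truncated variables $w_t\mathbf 1\{\norm{w_t}\le W\}$ are i.i.d., bounded by $W$, and have mean zero by symmetry. The bound therefore holds for the system that they drive, with probability at least $1-\delta/2$. By \eqref{eq:gauss}, with probability at least $1-Te^{-\ell}\ge1-\delta/2$ none of $w_1,\dots,w_T$ is truncated. In that case the two systems have the same trajectories, both for the learner and for $\pi$. \qed

\appendix

\section{Extension: a faster update}\label{sec:ext}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that the same analysis supports a two-level update in the style of \cite{CCK}, which takes $\mathrm{poly}(d_x,d_u,H)$ operations and first-order queries to $c_t$ per round.

For $j\le2m$ let $f_{t,j}(M)=c_t(\Psi P(M)\tw_t)-\alpha b_j(M)$. In a sound epoch these functions are convex and $2\alpha$-Lipschitz, and any two values $f_{t,j}(M)$ and $f_{t,j'}(M')$ differ by at most $4\alpha$. For each $j$, run projected online gradient descent on the $f_{t,j}$, starting from $0$ with step size $1/(2\alpha\sqrt k)$. Its iterates $M_{t,j}$ move by at most $1/\sqrt k$ per round, and have regret at most $2\alpha\sqrt k$ on every prefix of the epoch \cite{Z03}.

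Choose an index $j_t$ by applying Lemma~\ref{lem:ftpl} to the standard basis of $\RR^{2m}$, where the $j$th basis vector has loss $f_{t,j}(M_{t,j})$. These losses are $3\alpha$-Lipschitz and do not depend on the perturbation. Play $M_t=M_{t,j_t}$, and let rule (c) fire when the movement of the basis vectors exceeds $160\sqrt{2mk}$.

As before, $M_t$ depends only on the perturbation and on earlier simulated windows, and Lemma~\ref{lem:epoch}(i) holds. The movement of $M_t$ in the epoch is $O(\sqrt{mk})$. Moreover, $f_t\le f_{t,j}$ for all $j$, with equality at $M_\star$ for an index $j$ that does not depend on $t$. Adding the two regret bounds therefore gives \eqref{eq:leader} with $2m$ in place of $d$. Since $H\sqrt m\lesssim C_w\sqrt{Hd_x\ell}$, the rest of the proof and the final bound are unchanged.

\end{document}
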